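\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[PARTIAL NULL-CONTROLLABILITY WITHOUT THE M\"UNTZ CONDITION]
{PARTIAL NULL-CONTROLLABILITY BY ONE-DIMENSIONAL CONTROL
WITHOUT THE M\"UNTZ CONDITION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A self-adjoint parabolic equation with eigenvalues $-\lambda_n$ is
null-controllable by a scalar control only if $\sum1/\lambda_n<\infty$. We ask
what replaces this condition when the equation is the first component of a
triangular autonomous system, with bounded coupling and control operators, and
only this component must vanish at the final time. The infimum of the control
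times over all such systems is $\frac32\limsup(\ln n)/\lambda_n$. Over those
whose second equation generates an analytic semigroup of angle $\theta$, it is
$\sqrt{3\pi\theta}\,\limsup\sqrt n/\lambda_n$. For two Dirichlet heat equations
on a bounded open set $\Omega\subset\mathbb R^N$, a suitably chosen nonlocal
coupling gives partial null-controllability in any time if $N\le3$, and in any
time above the sharp threshold $\sqrt{3|\Omega|}/8$ if $N=4$. No bounded
coupling does so if $N\ge5$.
\end{abstract}

\maketitle
\tableofcontents

\textbf{AMS(MOS) Subject Classification}: 93B05, 93B60, 93C25

\section{Introduction and problem statement}

An actuator of fixed shape, driven by one function of time, cannot bring every
temperature distribution in a plate or a solid to zero. The heat equation in
two or more dimensions has too many modes. Suppose, however, that the actuator
also drives a second process, which acts on the temperature and whose own final
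state does not matter. We show that the obstruction can then disappear, and we
find what takes its place.

Let $Y,Z$ be separable complex Hilbert spaces, $\dim Y=\infty$. We study the
system
\begin{align}
\dot y(t)&=A_Yy(t)+A_{YZ}z(t)+b_Yu(t), & y(0)&=y_0, \tag{CS1}\label{CS1}\\
\dot z(t)&=A_Zz(t)+b_Zu(t), & z(0)&=z_0, \tag{CS2}\label{CS2}
\end{align}
with a scalar control $u$, under two standing assumptions:

(I) $-A_Y$ is self-adjoint, with compact resolvent and eigenvalues
$0<\lambda_1\le\lambda_2\le\dots$, repeated according to multiplicity;

(II) $A_Z$ generates a $C_0$-semigroup $S_Z(t)$, the coupling $A_{YZ}:Z\to Y$
is bounded, $b_Y\in Y$ and $b_Z\in Z$.

\begin{definition}
We call \eqref{CS1}--\eqref{CS2} \emph{partially null-controllable on
$[0,t_1]$} when every pair $(y_0,z_0)\in Y\times Z$ admits a control
$u\in L_2(0,t_1)$ whose mild solution has $y(t_1)=0$.
\end{definition}

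Nothing is required of $z(t_1)$, or of $y(t)$ for $t>t_1$.

Ammar Khodja, Chouly and Duprez \cite{ACD} studied this property for parabolic
systems with controls $u(t,x)$. Shklyar \cite{Sh} treated system
\eqref{CS1}--\eqref{CS2} by the moment method. His explicit sufficient condition
\cite[Theorem 3, Corollary 3]{Sh} contains the M\"untz condition
\begin{equation}
\sum_{n=1}^\infty\frac1{\lambda_n}<\infty, \tag{M}\label{M}
\end{equation}
which holds for the Dirichlet Laplacian only in dimension one. By M\"untz's
theorem, \eqref{M} is necessary for null-controllability of the single equation
$\dot y=A_Yy+b_Yu$ (see \cite{FR}, \cite{AI}). Hence it is necessary for partial
null-controllability when $b_Z=0$: take $z_0=0$. It also underlies the moment
theory of minimal control times for parabolic systems \cite{ABGT}, \cite{BBM},
\cite{LPT}.

We ask \emph{which operators $A_Y$ can occur in a partially null-controllable
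system, and how short the control time can be}. We have not found this question
in the literature. Put
\begin{equation}
T_\theta=\sqrt{3\pi\theta}\,\limsup_{n\to\infty}\frac{\sqrt n}{\lambda_n}
\quad\Bigl(0<\theta\le\frac\pi2\Bigr),\qquad
T_{\log}=\frac32\limsup_{n\to\infty}\frac{\ln n}{\lambda_n}. \tag{T}\label{T}
\end{equation}
If $S_Z(t)$ is analytic of angle $\theta$, partial null-controllability forces
$t_1\ge T_\theta$ (Theorem \ref{T1}), and there is a system of this kind which
is partially null-controllable for all $t_1>T_\theta$ (Theorem \ref{T2}). For
arbitrary $C_0$-semigroups both statements hold with $T_{\log}$ (Theorem
\ref{T3}). The couplings that attain these bounds are constructed from the
eigenvectors and need not be local. Theorem \ref{T4} gives two systems with
constant coefficients and $A_{YZ}=I$, on particular boxes, which are partially
null-controllable although \eqref{M} fails.

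Several ingredients are known. Grubi\v si\'c and Kressner \cite{GK} and Opmeer
\cite{Op} proved that Gramians of analytic systems with finitely many inputs
have singular values $O(e^{-c\sqrt n})$. Lower bounds for Gramians were derived
from observability in \cite{LZ}; Lemma \ref{L1} is a bound of this kind.
Together with \cite{Op} it would give $t_1\ge c\limsup\sqrt n/\lambda_n$ for
some $c>0$. The placement of points at $\exp(R-\delta\sqrt k)$ comes from
rational approximation \cite{Ne}, \cite{Ga}, and related eigenvalue asymptotics
for Hankel matrices are due to Widom \cite{Wi}. Our contribution is the
construction of partially null-controllable systems which violate \eqref{M},
and the exact thresholds \eqref{T}.

\section{Coupled evolution systems}

Write $L=-A_Y$, $M=-A_Z$ and $S_Y(t)=e^{-tL}$. Let $\{\varphi_n\}$ be an
orthonormal basis of $Y$ with $L\varphi_n=\lambda_n\varphi_n$, and let $\Pi_n$
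be the orthogonal projection onto the span of $\varphi_1,\dots,\varphi_n$. Let
$S(t)$ be the semigroup of the whole system, $b=(b_Y,b_Z)$ and $P(y,z)=y$. The
$n$-th singular value of an operator is $s_n(\cdot)$. The letter $K$ stands for
positive constants, independent of running indices and of the control.

For $v\in L_2(0,\infty)$ and for a control $u$ put
\[
\hat v(\zeta)=\int_0^\infty e^{-\zeta t}v(t)\,dt,\qquad
U(\zeta)=\int_0^{t_1}e^{-\zeta t}u(t_1-t)\,dt,
\]
\[
\Phi u=\int_0^{t_1}PS(t)b\,u(t_1-t)\,dt .
\]
Blaschke products are those of the half-plane $\re\zeta>0$. Division by a
Blaschke product preserves the norm of the Hardy space $H^2$. So if $U$ vanishes
at the zeros of a Blaschke product $B$ with simple zeros, then
\begin{equation}
|U(\zeta)|\le\frac{|B(\zeta)|}{\sqrt{2\re\zeta}}\,\|u\|,\qquad \re\zeta>0.
\tag{H}\label{H}
\end{equation}

\begin{lemma}\label{L1}
Let \eqref{CS1}--\eqref{CS2} be partially null-controllable on $[0,t_1]$. Then
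the data $(y_0,0)$ admit controls with $\|u\|\le K\|y_0\|$, and
$e^{-\lambda_nt_1}\le Ks_n(\Pi_n\Phi)$ for all $n$.
\end{lemma}

\begin{proof}
The range of $S_Y(t_1)$ lies in the range of $\Phi$. By Douglas' lemma
\cite{Do}, $S_Y(t_1)=\Phi V$ with $V$ bounded. Take $u=-Vy_0$, and note that
$e^{-\lambda_nt_1}=s_n(\Pi_nS_Y(t_1))\le\|V\|s_n(\Pi_n\Phi)$.
\end{proof}

For a finite or countable family of distinct numbers $\mu_k$ with $\re\mu_k>0$,
put
\begin{equation}
\rho_k=\prod_{l\ne k}\left|\frac{\mu_k+\bar\mu_l}{\mu_k-\mu_l}\right|
=\prod_{l\ne k}\left(1+\frac{4\re\mu_k\re\mu_l}{|\mu_k-\mu_l|^2}\right)^{1/2}.
\tag{rho}\label{rho}
\end{equation}
The next lemma is a version of classical results of Schwartz \cite{Sc}.

\begin{lemma}\label{L2}
Let all $\rho_k$ be finite.

{\rm(a)} There are $q_k\in L_2(0,\infty)$ with $\hat q_k(\mu_l)=\delta_{kl}$ and
$\|q_k\|=\sqrt{2\re\mu_k}\,\rho_k$.

{\rm(b)} Suppose that $\sum_k\rho_ke^{-\tau\re\mu_k}<\infty$ for all $\tau>0$.
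Then for every $t_1>0$ and $v\in L_2(0,\infty)$ there is $u\in L_2(0,t_1)$ with
$U(\mu_k)=\hat v(\mu_k)$ for all $k$.
\end{lemma}

\begin{proof}
(a) Let $B_k$ be the Blaschke product with zeros $\mu_l$, $l\ne k$, and take
\[
\hat q_k(\zeta)=\frac{2\re\mu_k}{\zeta+\bar\mu_k}\,\frac{B_k(\zeta)}{B_k(\mu_k)} .
\]

(b) Let $E$ be the closed span of the functions $e^{-\bar\mu_kt}$ in
$L_2(0,\infty)$. The restriction map $R_\tau:E\to L_2(\tau,\infty)$ is the sum
of the rank one operators $f\mapsto(f,q_k)e^{-\bar\mu_kt}$. Their norms are at
most $\rho_ke^{-\tau\re\mu_k}$, so $R_\tau$ is compact. It is isometric on
$E_\tau=\{f\in E:f=0\text{ on }(0,\tau)\}$, hence $\dim E_\tau<\infty$.

The space $E$ is invariant under left shifts. If $0\ne f\in E_{t_1}$, the
functions $f(\cdot+s)$, $0<s<t_1/2$, lie in $E_{t_1/2}$. They are linearly
independent, because their supports begin at different points. This is
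impossible, so $E_{t_1}=\{0\}$. A compact operator attains its norm, and
therefore $\|R_{t_1}\|<1$. Thus $\|f\|\le K\|f\|_{L_2(0,t_1)}$ on $E$. The
functional $f\mapsto(f,v)$ on $E$ is then represented by some
$\tilde v\in L_2(0,t_1)$, and we take $u(t)=\tilde v(t_1-t)$.
\end{proof}

Call a bounded operator $F:Z\to Y$ \emph{regular} if $FZ\subset D(L)$ and $FM$
has a bounded extension to $Z$, denoted by the same symbol. We use the standard
change of variable given by a Sylvester equation.

\begin{lemma}\label{L3}
If $F$ is regular, $A_{YZ}=LF-FM$ and $b_Y=Fb_Z$, then
\begin{equation}
y(t)=S_Y(t)(y_0-Fz_0)+Fz(t). \tag{yF}\label{yF}
\end{equation}
\end{lemma}

\begin{proof}
For $u\in C^1$ and $(y_0,z_0)\in D(L)\times D(M)$ the solution is classical, and
$w=y-Fz$ satisfies $\dot w=-Lw$. The general case follows by density.
\end{proof}

\begin{lemma}\label{L4}
Let $Z$ have an orthonormal basis of eigenvectors of $M$. Let $e_0,e_1,\dots$ be
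some of its elements, with distinct eigenvalues $\mu_k$, $\re\mu_k>0$. Let
$b_Z=\sum_{k\ge0}\beta_ke_k\in Z$, where $\beta_0=1$, $\beta_k>0$ and
\begin{equation}
\sum_{k\ge0}(1+|\mu_k|)\,\rho_k\beta_k^{-1}e^{-\tau\re\mu_k}<\infty
\quad\text{for all }\tau>0. \tag{sum}\label{sum}
\end{equation}
Let $F_0$ be a regular operator which vanishes on $\{e_1,e_2,\dots\}^\perp$. For
$b_Y\in D(L)$ define
\[
Fz=F_0z+(z,e_0)(b_Y-F_0b_Z),\qquad A_{YZ}=LF-FM .
\]
Then \eqref{CS1}--\eqref{CS2} is partially null-controllable on $[0,t_1]$,
provided that for every $w\in Y$ the moment problem
\begin{equation}
F_0\sum_{k\ge1}\beta_k\hat v(\mu_k)e_k=S_Y(t_1)w \tag{MP}\label{MP}
\end{equation}
has a solution $v\in L_2(0,\infty)$.
\end{lemma}

\begin{proof}
The operator $F$ is regular and $Fb_Z=b_Y$, so \eqref{yF} holds. Let $v$ solve
\eqref{MP} for $w=Fz_0-y_0$, and put
\[
v_*=v-\hat v(\mu_0)q_0-\sum_{k\ge0}\beta_k^{-1}e^{-\mu_kt_1}(z_0,e_k)q_k .
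\]
By \eqref{sum} the series converges in $L_2(0,\infty)$, and Lemma \ref{L2}(b)
gives a control with $U(\mu_k)=\hat v_*(\mu_k)$ for all $k\ge0$. The number
\[
(z(t_1),e_k)=e^{-\mu_kt_1}(z_0,e_k)+\beta_kU(\mu_k)
\]
is zero for $k=0$ and equals $\beta_k\hat v(\mu_k)$ for $k\ge1$. Hence
$Fz(t_1)=S_Y(t_1)w$, and \eqref{yF} gives $y(t_1)=0$.
\end{proof}

\begin{remark}
In these systems the control has no effect on $y-Fz$. In other words, $b$ is
orthogonal to the eigenvectors $(\varphi_n,-F^*\varphi_n)$ of the adjoint
generator, whereas \cite[Theorem 2]{Sh} assumes that all the corresponding
coefficients are nonzero. The functions $e^{-\lambda_nt}$ drop out of the moment
problem, which is why \eqref{M} is not needed.
\end{remark}

\section{The case of an analytic semigroup $S_Z(t)$}

\subsection{Blaschke products in a sector}

Fix $0\le\omega<\pi/2$. For $|\eta|\le\omega$ and real $t\ne0$ put
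\begin{align*}
g_\eta(t)&=\ln\left|\frac{e^{t+i\eta}+e^{-i\omega}}{e^{t+i\eta}-e^{i\omega}}\right|
=\frac12\ln\frac{\cosh t+\cos(\omega+\eta)}{\cosh t-\cos(\omega-\eta)}\\
&=\frac12\int_{\omega-\eta}^{\pi-\omega-\eta}
\frac{\sin\alpha\,d\alpha}{\cosh t-\cos\alpha}.
\end{align*}
At $\zeta=e^{x+i\eta}$, the Blaschke factor with zero $e^{s\pm i\omega}$ has
modulus $\exp(-g_{\pm\eta}(x-s))$. The integral formula shows that $g_\eta$ is
positive, even, decreasing in $|t|$, and at most $g(t):=\ln\coth(|t|/2)$. Put
$h_\eta=g_\eta+g_{-\eta}$. Since
$\int_{\mathbb R}\frac{\sin\alpha\,dt}{\cosh t-\cos\alpha}=2(\pi-\alpha)$ for
$0<\alpha<\pi$, we have
\begin{equation}
\int_{\mathbb R}g=\frac{\pi^2}2,\qquad
\int_{\mathbb R}h_\eta=\pi(\pi-2\omega)\quad\text{for all }|\eta|\le\omega.
\tag{int}\label{int}
\end{equation}

\begin{lemma}\label{L5}
Let $0<\omega<\pi/2$, $G=\{\zeta:|\zeta|>1,\ |\arg\zeta|<\omega\}$, $r>0$ and
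$0<a<\sqrt{\pi(\pi-2\omega)r}$. For every $n\ge3$ there is a Blaschke product
$B$ with fewer than $n$ zeros, all simple, such that
\[
|B(\zeta)|\le K|\zeta|^re^{-a\sqrt n},\qquad\zeta\in\overline G .
\]
\end{lemma}

\begin{proof}
Let $\tilde h_\eta=\min(h_\eta,H)$ on $[-H,H]$ and $\tilde h_\eta=0$ elsewhere.
By \eqref{int} and the bound $h_\eta\le2g$, we can fix $H$ so large that
$\int\tilde h_\eta\ge a^2/r$ for all $|\eta|\le\omega$. Put
\[
\delta=\sqrt2\,a/r,\qquad p=\lfloor(n-1)/2\rfloor,\qquad R=\delta\sqrt p-H,
\]
and let $B$ have the zeros $\exp(R-\delta\sqrt k\pm i\omega)$, $1\le k\le p$.

Let $\zeta=e^{x+i\eta}\in\overline G$ and $\xi=R-x\le R$. Suppose first that
$\xi>H$. For $0<t\le H$ the interval $(\xi-t,\xi+t)$ lies in $(0,\delta\sqrt p)$,
so it contains at least $4\xi t/\delta^2-1$ of the points $\delta\sqrt k$. The
sets $\{\tilde h_\eta>s\}$, $0<s<H$, are intervals centred at $0$ inside
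$[-H,H]$. Integrating the count over $s$, we get
\[
-\ln|B(\zeta)|\ge\sum_{k=1}^p\tilde h_\eta(\delta\sqrt k-\xi)
\ge\frac{2\xi}{\delta^2}\int\tilde h_\eta-H\ge r\xi-H .
\]
If $\xi\le H$, then $|B(\zeta)|\le1\le e^{r(H-\xi)}$. In both cases
$|B(\zeta)|\le Ke^{-r\xi}=K|\zeta|^re^{-rR}$. Finally,
$rR=a\sqrt{2p}-rH\ge a\sqrt n-K$.
\end{proof}

\subsection{Partial controllability conditions}

Recall that $S_Z(t)$ is analytic of angle $\theta$ if it extends to a
holomorphic semigroup in $|\arg t|<\theta$ which is strongly continuous at $0$
in every smaller sector. Self-adjoint generators have $\theta=\pi/2$.

\begin{theorem}\label{T1}
Let $S_Z(t)$ be analytic of angle $\theta\in(0,\pi/2]$. If
\eqref{CS1}--\eqref{CS2} is partially null-controllable on $[0,t_1]$, then
$t_1\ge T_\theta$. If moreover $b_Z\in D(A_Z^\gamma)$ for an integer
$\gamma\ge0$, then
\[
t_1\ge\sqrt{(3+2\gamma)\pi\theta}\,\limsup_{n\to\infty}\frac{\sqrt n}{\lambda_n}.
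\]
\end{theorem}

\begin{proof}
The first claim is the case $\gamma=0$ of the second. Fix
$\omega\in(\pi/2-\theta,\pi/2)$ and let $G$ be as in Lemma \ref{L5}.
Multiplying $y,z,u$ by $e^{-\kappa t}$ replaces $L,M$ by $L+\kappa,M+\kappa$ and
changes neither the hypotheses nor the conclusion. Taking $\kappa$ large, we may
assume by the resolvent estimate for analytic semigroups
\cite[Section II.4.a]{EN} that the spectra of $L$ and $M$ lie in $G$, and that
\[
\|(\zeta-L)^{-1}\|+\|(\zeta-M)^{-1}\|\le\frac K{1+|\zeta|},\qquad\zeta\notin G .
\]
The Cauchy integral for $S(t)$ and Fubini's theorem give
\[
\Phi u=U(L)b_Y-\frac1{2\pi i}\int_{\partial G}
U(\zeta)(\zeta-L)^{-1}A_{YZ}(\zeta-M)^{-1}b_Z\,d\zeta .
\]
We substitute
$(\zeta-M)^{-1}b_Z=\sum_{k=1}^\gamma\zeta^{-k}M^{k-1}b_Z
+\zeta^{-\gamma}(\zeta-M)^{-1}M^\gamma b_Z$
and put $b'=b_Y-\sum_{k=1}^\gamma L^{-k}A_{YZ}M^{k-1}b_Z$. It follows that
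\begin{equation}
\|\Phi u-U(L)b'\|\le K\int_{\partial G}|U(\zeta)|\,|\zeta|^{-2-\gamma}\,|d\zeta|.
\tag{Phi}\label{Phi}
\end{equation}

Take $1/2<r<\gamma+3/2$, and let $a$ and $B$ be as in Lemma \ref{L5}. The
controls for which $U$ vanishes at the zeros of $B$ form a subspace of
codimension less than $n$. On this subspace, by \eqref{H},
\[
|U(\zeta)|\le K|\zeta|^{r-1/2}e^{-a\sqrt n}\|u\|,\qquad\zeta\in\overline G .
\]
Since $r-5/2-\gamma<-1$, the right side of \eqref{Phi} is at most
$Ke^{-a\sqrt n}\|u\|$. Also $\|\Pi_nU(L)b'\|\le K\lambda_n^re^{-a\sqrt n}\|u\|$.
The min-max principle and Lemma \ref{L1} yield
\[
e^{-\lambda_nt_1}\le Ks_n(\Pi_n\Phi)\le K\lambda_n^re^{-a\sqrt n}.
\]
Hence $t_1\ge a\limsup\sqrt n/\lambda_n$. It remains to let
$a\uparrow\sqrt{\pi(\pi-2\omega)r}$, $r\uparrow\gamma+3/2$ and
$\omega\downarrow\pi/2-\theta$.
\end{proof}

\begin{remark}\label{R2}
With $m$ scalar controls, apply Lemma \ref{L5} with $\lfloor n/m\rfloor$ in
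place of $n$ to each of them. The same proof gives $t_1\ge T_\theta/\sqrt m$.
\end{remark}

In the converse, the second equation may be prescribed within a wide class. Let
$M_0$ be a positive self-adjoint operator with compact resolvent, whose
eigenvalues $0<\nu_1\le\nu_2\le\dots\to\infty$ satisfy
\begin{equation}
\ln\nu_{k+1}-\ln\nu_k=o(1/\ln\nu_k). \tag{gap}\label{gap}
\end{equation}
For instance, $\nu_k=k^2$ will do. With $\omega=\pi/2-\theta$, put
\begin{equation}
A_Z=-M_0\ \text{ if }\theta=\frac\pi2,\qquad
A_Z=-(e^{i\omega}M_0\oplus e^{-i\omega}M_0)\ \text{ if }0<\theta<\frac\pi2 .
\tag{AZ}\label{AZ}
\end{equation}
The semigroup $S_Z(t)$ is then analytic of angle $\theta$.

\begin{theorem}\label{T2}
Let $T_\theta<\infty$, let $A_Z$ be given by \eqref{gap}--\eqref{AZ}, and let
$b_Y\in D(A_Y)$, for example $b_Y=0$. There are a Hilbert--Schmidt operator
$A_{YZ}$ and a vector $b_Z\in Z$ such that \eqref{CS1}--\eqref{CS2} is partially
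null-controllable on $[0,t_1]$ for every $t_1>T_\theta$.
\end{theorem}

\begin{proof}
Put $d=1$, $h=g$ if $\omega=0$, and $d=2$, $h=h_\omega$ otherwise. By
\eqref{int}, $\int h=d\pi\theta$.

\emph{1) Choice of the modes and of $b_Z$.}
Take $\sigma_0\ge1$ in the set $\{\ln\nu_k\}$. Let $\sigma_{j+1}$ be the least
element of this set which is at least $\sigma_j+\sigma_j^{-2}$. By \eqref{gap},
\begin{equation}
\sigma_j^{-2}\le\sigma_{j+1}-\sigma_j=o(1/\sigma_j),\qquad\sigma_j^3\ge3j .
\tag{sigma}\label{sigma}
\end{equation}
Put $\mu_0=e^{\sigma_0+i\omega}$. List the distinct numbers
$e^{\sigma_j\pm i\omega}$, $j\ge1$, in order of nondecreasing modulus as
$\mu_1,\mu_2,\dots$. Let $e_k$ be corresponding unit eigenvectors of $M$, and let
$\ell_k=\ln|\mu_k|$. Then $k\le\ell_k^3$. Take $\beta_0=1$ and $\beta_k=1/k$ for
$k\ge1$.

When $d=2$, the point $\bar\mu_k$ contributes the constant factor $1/\sin\omega$
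to $\rho_k$. So if $\ell_k=\sigma_j$, then
$\ln\rho_k\le K+2\sum_{l\ne j}g(\sigma_l-\sigma_j)$. The points
$\sigma_l\le2\sigma_j$ are $(2\sigma_j)^{-2}$-separated, so they contribute at
most $4\sigma_j^2\int g$ to the sum. The others contribute at most
$\sum_{l\ge1}g(l^{1/3}/2)<\infty$. Thus $\ln\rho_k\le K\ell_k^2$. Since
$\re\mu_k=e^{\ell_k}\cos\omega$ and $\ell_k\ge k^{1/3}$, condition \eqref{sum}
holds.

\emph{2) A lower bound for singular values.}
Define $Q:Z\to l^2$ and $W:L_2(0,\infty)\to l^2$ by
\[
(Qz)_k=\beta_k\mu_k^{-1}(z,e_k),\qquad
(Wv)_k=\beta_k^2\mu_k^{-1}\hat v(\mu_k),\qquad k\ge1 .
\]
The operators $Q$, $QM$ and $W$ are Hilbert--Schmidt. We claim that
\begin{equation}
\limsup_{n\to\infty}\frac1{\sqrt n}\ln\frac1{s_n(W)}\le\sqrt{3\pi\theta}.
\tag{sW}\label{sW}
\end{equation}
Fix $\varepsilon>0$. Put $p=\lceil n/d\rceil$, $\delta=\sqrt{4d\pi\theta/3}$ and
\[
\tau_m=(1+\varepsilon)\delta(\sqrt p-\sqrt m)+\varepsilon\sqrt p,
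\qquad1\le m\le p .
\]
Let $\tau_m'$ be a point of $\{\sigma_j\}$ nearest to $\tau_m$. Since
$\tau_m\ge\varepsilon\sqrt p$, \eqref{sigma} gives
$\tau_m'-\tau_m=o(p^{-1/2})$ uniformly in $m$. Also
$|\sqrt m-\sqrt l|\ge1/(2\sqrt p)$ for $m\ne l$. Hence, for large $n$,
\[
|\tau_m'-\tau_l'|\ge\delta|\sqrt m-\sqrt l|,\qquad1\le m,l\le p .
\]
The set $J$ of those $k\ge1$ for which $\ell_k\in\{\tau_1',\dots,\tau_p'\}$
therefore has $dp\ge n$ elements. Let $\rho_k^J$ and $q_k^J$ be the products
\eqref{rho} and the functions of Lemma \ref{L2}(a) for the finite family
$\{\mu_k\}_{k\in J}$.

Let $\ell_k=\tau_m'$. The function $x\mapsto h(\delta(\sqrt x-\sqrt m))$
increases on $(0,m)$ and decreases on $(m,\infty)$. Consequently
\begin{align*}
\ln\rho_k^J&\le K+\sum_{l\ne m}h\bigl(\delta(\sqrt l-\sqrt m)\bigr)
\le K+\int_0^\infty h\bigl(\delta(\sqrt x-\sqrt m)\bigr)\,dx\\
&\le K+\frac2{\delta^2}\int_{\mathbb R}h(t)\,(\delta\sqrt m+|t|)\,dt
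\le K+\frac32\,\delta\sqrt m .
\end{align*}
The function $f_k=\beta_k^{-2}\mu_kq_k^J$ satisfies $(Wf_k)_l=\delta_{kl}$ for
$l\in J$, and
\[
\|f_k\|\le K\beta_k^{-2}\exp\Bigl(\frac32(\tau_m+\delta\sqrt m)\Bigr)
\le K\beta_k^{-2}\exp\Bigl(\frac32(\delta+\varepsilon\delta+\varepsilon)\sqrt p\Bigr).
\]
So $W$, followed by the projection onto the coordinates in $J$, has a right
inverse of norm at most $\sqrt{dp}\,\max_{k\in J}\|f_k\|$. It follows that
\begin{equation}
\frac1{s_n(W)}\le K\sqrt p\,\max_{k\in J}\beta_k^{-2}\,
\exp\Bigl(\frac32(\delta+\varepsilon\delta+\varepsilon)\sqrt p\Bigr).
\tag{inv}\label{inv}
\end{equation}
For $k\in J$ we have $\ell_k\le K\sqrt p$, hence $\beta_k^{-2}\le Kp^3$. Since
$\frac32\delta\sqrt p=\sqrt{3\pi\theta dp}$ and $\varepsilon$ is arbitrary,
\eqref{sW} follows.

\emph{3) Choice of the coupling.}
Write $s_n=s_n(W)>0$, and take orthonormal sequences $v_n$, $w_n$ with
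$Wv_n=s_nw_n$. Define
\begin{equation}
F_0z=\sum_{n\ge1}\lambda_n^{-1}(Qz,w_n)\varphi_n . \tag{F0}\label{F0}
\end{equation}
This operator vanishes on $\{e_1,e_2,\dots\}^\perp$, and $LF_0$, $F_0M$ are
Hilbert--Schmidt. Hence so is the coupling $A_{YZ}$ of Lemma \ref{L4}. The left
side of \eqref{MP} equals $\sum_n\lambda_n^{-1}(Wv,w_n)\varphi_n$. Thus
\eqref{MP} is solved by
\[
v=\sum_{n\ge1}\lambda_ns_n^{-1}e^{-\lambda_nt_1}(w,\varphi_n)\,v_n
\]
whenever the sequence $\lambda_ns_n^{-1}e^{-\lambda_nt_1}$ is bounded. By
\eqref{sW} it is bounded for every $t_1>T_\theta$, and Lemma \ref{L4} applies.
\end{proof}

\subsection{Example 1}

Let $\Omega\subset\mathbb R^N$ be a nonempty bounded open set of volume
$|\Omega|$, and let $Y=Z=L_2(\Omega)$. With the Dirichlet Laplacian $\Delta$,
consider
\begin{equation}
y_t=\Delta y+A_{YZ}z+b_Y(x)u(t),\qquad z_t=\Delta z+b_Z(x)u(t).
\tag{Ex1}\label{Ex1}
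\end{equation}

\begin{corollary}\label{C1}
{\rm(a)} Let $N\le4$ and $b_Y=0$. There are real functions
$\mathcal K\in L_2(\Omega\times\Omega)$ and $b_Z\in L_2(\Omega)$ such that
\eqref{Ex1}, with
\[
(A_{YZ}z)(x)=\int_\Omega\mathcal K(x,\xi)z(\xi)\,d\xi,
\]
is partially null-controllable for every $t_1>0$ if $N\le3$, and for every
$t_1>\sqrt{3|\Omega|}/8$ if $N=4$. For $N\le3$ one can take
$\mathcal K\in C^\infty(\Omega\times\Omega)$ and $b_Z\in C^\infty(\Omega)$.

{\rm(b)} Whatever the bounded operator $A_{YZ}$ and the functions
$b_Y,b_Z\in L_2(\Omega)$, system \eqref{Ex1} is not partially null-controllable
on $[0,t_1]$ in each of these cases: $N=4$ and $t_1<\sqrt{3|\Omega|}/8$; $N=4$
and $b_Z\in C_c^\infty(\Omega)$; $N\ge5$.
\end{corollary}

\begin{proof}
By Weyl's law $\lambda_n\asymp n^{2/N}$, and
$n\sim|\Omega|\lambda_n^2/(32\pi^2)$ when $N=4$. So $T_{\pi/2}=0$ for $N\le3$
and $T_{\pi/2}=\infty$ for $N\ge5$, while for $N=4$
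\[
T_{\pi/2}=\pi\sqrt{\frac32}\cdot\frac1\pi\sqrt{\frac{|\Omega|}{32}}
=\frac{\sqrt{3|\Omega|}}8 .
\]
Part (b) follows from Theorem \ref{T1}, with $\gamma\to\infty$ in the second
case.

For $0\ne\chi\in C_c^\infty(\Omega)$ we have
$\|(\Delta+\nu)(\chi e^{i\sqrt\nu x_1})\|=O(\sqrt\nu)$. So every large $\nu$ is
within $O(\sqrt\nu)$ of the spectrum of $-\Delta$, and \eqref{gap} holds. Theorem
\ref{T2} provides $\mathcal K$ and $b_Z$. They are real if the eigenfunctions
and the singular vectors of $W$ are chosen real, which is possible because all
$\mu_k$ are real.

For $N\le3$, repeat that proof with $\beta_k=\exp(-\ell_k^{5/4})$, $k\ge1$, and
with $e^{-\sqrt{\lambda_n}}$ in place of $\lambda_n^{-1}$ in \eqref{F0}.
Condition \eqref{sum} still holds. Estimate \eqref{inv} gives
$1/s_n\le\exp(Kn^{5/8})$, and $n^{5/8}=o(\lambda_n)$. So \eqref{MP} is solvable
for every $t_1>0$. Now $b_Z\in D(M^j)$, and $L^jA_{YZ}M^l$ extends to a
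Hilbert--Schmidt operator, for all $j,l\ge0$. By interior elliptic regularity
$b_Z$ and $\mathcal K$ are smooth.
\end{proof}

In (a), real data are steered by real controls, as one sees by taking real
parts. By Remark \ref{R2}, no finite number of scalar controls suffices when
$N\ge5$.

\section{The case of an arbitrary semigroup $S_Z(t)$}

\subsection{Partial controllability conditions}

We need the theorem of Shapiro and Shields \cite{SS} in its half-plane form: if
$\sup_k\rho_k<\infty$ and $\sum_k|c_k|^2\re\mu_k<\infty$, then there is
$v\in L_2(0,\infty)$ with $\hat v(\mu_k)=c_k$ for all $k$.

\begin{theorem}\label{T3}
{\rm(a)} If \eqref{CS1}--\eqref{CS2} is partially null-controllable on
$[0,t_1]$, then $t_1\ge T_{\log}$.

{\rm(b)} Let $T_{\log}<\infty$ and $b_Y\in D(A_Y)$. There are a normal generator
$A_Z$ on $Z=l^2$, a compact operator $A_{YZ}$ and a vector $b_Z\in Z$ such that
\eqref{CS1}--\eqref{CS2} is partially null-controllable on $[0,t_1]$ for every
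$t_1>T_{\log}$.
\end{theorem}

\begin{proof}
(a) The function $f(t)=\Pi_nPS(t)b$ satisfies $f'=-Lf+\Pi_nA_{YZ}S_Z(t)b_Z$, so
$\|f'(t)\|\le K\lambda_n$ on $[0,t_1]$. Let $f_k$, $k\ge0$, be its coefficients
in the orthonormal cosine basis of $L_2(0,t_1)$. Integration by parts and
Bessel's inequality give $\sum k^2\|f_k\|^2\le K\lambda_n^2$.

The operator $\Pi_n\Phi$ maps the $k$-th cosine to $\pm f_k$. Its
Hilbert--Schmidt distance from the operators of rank at most $p$ is therefore at
most $K\lambda_n/p$. Hence
\[
(n-p)\,s_n(\Pi_n\Phi)^2\le\sum_{j>p}s_j(\Pi_n\Phi)^2\le K\lambda_n^2/p^2 .
\]
With $p=\lfloor n/2\rfloor$, Lemma \ref{L1} gives
$e^{-\lambda_nt_1}\le K\lambda_nn^{-3/2}$. So $t_1\ge T_{\log}$.

(b) Let $\{e_k\}_{k\ge0}$ be the standard basis, $a_k=\ln^2(k+2)$, and
\[
Me_k=\mu_ke_k,\qquad\mu_k=(1+ik)a_k,\qquad
\beta_0=1,\qquad\beta_k=(ka_k)^{-1/2}\quad(k\ge1).
\]
Then $\sum\beta_k^2<\infty$. For $l<k$ we have $|\mu_k-\mu_l|\ge(k-l)a_k$. By
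\eqref{rho}, $\rho_k\le\prod_{j\ge1}(1+4/j^2)$ for all $k$, and \eqref{sum}
follows.

Put $F_0e_0=0$ and $F_0e_n=(\lambda_n|\mu_n|)^{-1}\varphi_n$ for $n\ge1$. The
operators $LF_0$ and $F_0M$ are compact. Problem \eqref{MP} reads
\[
\hat v(\mu_n)=\lambda_n|\mu_n|\beta_n^{-1}e^{-\lambda_nt_1}(w,\varphi_n),
\qquad n\ge1 .
\]
For $t_1>T_{\log}$ the sequence
\[
\sqrt{a_n}\,\lambda_n|\mu_n|\beta_n^{-1}e^{-\lambda_nt_1}
=\lambda_nn^{3/2+o(1)}e^{-\lambda_nt_1}
\]
is bounded. The Shapiro--Shields theorem then solves \eqref{MP} for every
$w\in Y$, and Lemma \ref{L4} applies.
\end{proof}

\subsection{Example 2}

We now couple equations of different structure by the identity operator. Let
$N\ge2$ and
\[
\Omega=\prod_{j=1}^N\bigl(0,\;2^{-(j-1)/(2N)}\pi\bigr).
\]
Let $L=-\Delta$ with Dirichlet conditions, and let $M$ be either $L^2$ or
$L+iL^{N+1}$. Powers of $L$ carry the boundary conditions
$z=\Delta z=\dots=0$. Consider
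\begin{equation}
y_t=\Delta y+z+b_Y(x)u(t),\qquad z_t=-Mz+b_Z(x)u(t), \tag{Ex2}\label{Ex2}
\end{equation}
where $b_Z(x)=x_1x_2\cdots x_N$ and $b_Y=(L-M)^{-1}b_Z$. Condition \eqref{M}
fails, since $N\ge2$.

\begin{theorem}\label{T4}
{\rm(a)} Let $N=2$ and $M=L^2$. The parabolic system \eqref{Ex2} is partially
null-controllable on $[0,t_1]$ if $t_1>|\Omega|/4$, and is not if
$t_1<|\Omega|/4$.

{\rm(b)} Let $N\ge2$ and $M=L+iL^{N+1}$. System \eqref{Ex2}, with a complex
scalar control, is partially null-controllable on $[0,t_1]$ for every $t_1>0$.
\end{theorem}

\begin{proof}
\emph{1) The spectrum.}
The eigenvalues of $L$ are $\sum_j2^{(j-1)/N}p_j^2$ with $p\in\mathbb N^N$. They
are simple, because $x^N-2$ is irreducible over $\mathbb Q$. For $k\ne n$, the
difference $\lambda_n-\lambda_k$ is a nonzero algebraic integer of the field
$\mathbb Q(2^{1/N})$. Its $N$ conjugates have modulus at most
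$\lambda_n+\lambda_k$, and their product is a nonzero integer. Hence
\begin{equation}
|\lambda_n-\lambda_k|\ge(\lambda_n+\lambda_k)^{1-N}. \tag{sep}\label{sep}
\end{equation}
The coefficient $\beta_n=(b_Z,\varphi_n)$ has modulus proportional to
$1/(p_1\cdots p_N)$, so $K^{-1}\lambda_n^{-N/2}\le|\beta_n|\le K$. Write
$M\varphi_n=\mu_n\varphi_n$ and define $\rho_n$ by \eqref{rho}.

\emph{2) The products $\rho_n$.}
In case (b) let $k<n$. Applying \eqref{sep} to consecutive eigenvalues, we get
\[
|\mu_n-\mu_k|\ge\lambda_n^N(\lambda_n-\lambda_k)\ge2^{1-N}(n-k)\lambda_n .
\]
So the $\rho_n$ are bounded.

In case (a), $\ln\rho_n=\sum_{k\ne n}f(\lambda_k/\lambda_n)$, where
$f(s)=\ln\frac{1+s^2}{|1-s^2|}$. This function increases on $(0,1)$, decreases
on $(1,\infty)$, and has $\int_0^\infty f=\pi$. By \eqref{sep}, each term of the
sum is at most $H_n=2\ln(3\lambda_n)$. Put $f_n=\min(f,H_n)$. Then
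$\int_0^\infty f_n\to\pi$ and $\int_0^\infty\sqrt s\,|f_n'(s)|\,ds=O(H_n)$.
Counting lattice points in an ellipse shows that the number of eigenvalues up to
$\lambda$ is $\mathcal N(\lambda)=\frac{|\Omega|}{4\pi}\lambda+O(\sqrt\lambda)$.
Therefore
\[
\ln\rho_n+H_n=-\int_0^\infty\mathcal N(\lambda_ns)f_n'(s)\,ds
=\frac{|\Omega|\lambda_n}{4\pi}\int_0^\infty f_n+O(\sqrt{\lambda_n}\,H_n).
\]
Thus $T_*:=\lim(\ln\rho_n)/\lambda_n$ equals $|\Omega|/4$ in case (a) and $0$ in
case (b). In both cases the hypothesis of Lemma \ref{L2}(b) holds.

\emph{3) The moment problem.}
Since $\lambda_1>2$, the operator $F=(L-M)^{-1}$ exists and is regular. It
satisfies $LF-FM=I$ and $Fb_Z=b_Y$. By \eqref{yF}, $y(t_1)=0$ if and only if
$U(\mu_n)=c_n$ for all $n$, where
\[
c_n=-\beta_n^{-1}\Bigl[(\lambda_n-\mu_n)e^{-\lambda_nt_1}(y_0-Fz_0,\varphi_n)
+e^{-\mu_nt_1}(z_0,\varphi_n)\Bigr].
\]
As $\re\mu_n\ge\lambda_n$, the numbers $|c_n|e^{\lambda_nt_1}$ grow at most
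polynomially in $\lambda_n$. For $t_1>T_*$ the series $\sum c_nq_n$ therefore
converges in $L_2(0,\infty)$, and Lemma \ref{L2}(b) gives the control.

Conversely, suppose that \eqref{Ex2} is partially null-controllable on
$[0,t_1]$. By Lemma \ref{L1}, the data $(\varphi_n,0)$ have controls whose norms
are bounded in $n$. For such a control $U(\mu_k)=0$ when $k\ne n$, and
$|U(\mu_n)|\ge K^{-1}e^{-\lambda_nt_1}$. Now \eqref{H} gives
$\rho_n\le Ke^{\lambda_nt_1}$, so $t_1\ge T_*$.
\end{proof}

By Theorem \ref{T1}, when $N\ge5$ the second equation in case (b) cannot be
replaced by any equation that generates an analytic semigroup.

\section{Conclusion}

Under (I)--(II), the growth of $\lambda_n$ needed for partial
null-controllability by a one-dimensional control depends on the equation whose
final state is left free. If the control does not enter that equation, the
M\"untz condition is necessary. If it does, a partially null-controllable system
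with analytic $S_Z(t)$ exists exactly when $\sqrt n=O(\lambda_n)$, and one with
an arbitrary $S_Z(t)$ exists exactly when $\ln n=O(\lambda_n)$. The infima of
the control times are given by \eqref{T}. For a pair of heat equations with a
bounded coupling, the largest possible dimension is four, whereas for complete
null-controllability it is one.

We have not decided what happens when $t_1$ equals a threshold. We also do not
know whether the integral coupling of Example 1 can be replaced, for $N=2$ or
$N=3$, by multiplication by a bounded function.

\end{document}
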